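# Unbiased measures of skewness and kurtosis based on Gaussian Centered chord moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening variables by distributional shape calls for measures of skewness and kurtosis that vanish at the Gaussian distributions, satisfy Oja's criteria and can be estimated reliably. The Gaussian Centered L-moment ratios have the first two properties, but they need tail conditions, have unbounded influence functions and are estimated with bias. We construct a sequence of shape functionals, the chord moments, that keeps both properties and has none of these limitations. The chord moments are expectations of bounded kernels and determine every continuous distribution up to location and scale. We describe their joint range exactly. The basic chord kurtosis is a measure of kurtosis on the symmetric distributions with an unbiased estimator from four observations, and we prove that no nonconstant measure of kurtosis has one from three. We also prove that the expectations of the conventional, L- and Hermite L-kurtosis estimators violate the kurtosis order at every sample size $n\ge4$. With kernels of increasing degree, the Gaussian efficiency of the chord moments relative to the Hermite L-moments tends to one. No fixed kernel that is integrable under all symmetric distributions attains this limit.

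*AMS Subject Classification:* 62G30; 62G35; 62E10

## 1. Introduction

When a data set has thousands of variables, their marginal distributions cannot be inspected one at a time. A practical substitute is to rank the variables by skewness or kurtosis and look at both ends of the list. The conventional moments do this poorly, since a few outliers can carry a variable to an end. An, Zhang, Oja and Marron (2019) therefore proposed two Gaussian centered relatives of the L-moments of Hosking (1990). These are the Hermite L-moments (HL-moments), which go back to Decurninge (2014), and the Rescaled L-moments (RL-moments). They showed that both respect the skewness and kurtosis orders of van Zwet (1964), as the criteria of Oja (1981a) require.

Three limitations remain. First, these moments do not exist for all distributions, and the limit theorems of An et al. assume finite moments of order $2$ or $2+\epsilon$. Second, their influence functions are unbounded. At Tukey's $h$ distributions they grow like $|x|$ for the RL-moment ratios and like $|x|(\log|x|)^{(r-1)/2}$ for the $r$-th HL-moment ratio. Third, the estimators are biased. An et al. correct the HL-estimators by simulation, which works at the Gaussian distributions only. We ask whether these limitations can all be removed, and at what cost in efficiency.

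Earlier work removes some of them. Trimmed L-moments (Elamir and Seheult 2003) and the absolute deviation moments of Elamir (2026) weaken the tail conditions, but describe shape by ratios. The measures of Ruppert (1987) and Brys, Hubert and Struyf (2004, 2006) resist outliers, but are built from quantiles and do not come with unbiased estimators. The probability density quantile of Staudte (2017) represents shape by a distribution on $(0,1)$, as we do, but requires a square integrable density and its estimation.

Closest to our construction are the U-statistics of triples of Randles et al. (1980) and of spacing ratios of Oja (1981b). For skewness, such statistics already give unbiased measures, because a convex transformation acts monotonically on the spacing ratio of each triple. See Lando, Arab and Oliveira (2023) for this type of argument. It does not apply to kurtosis, whose order refers to a point of symmetry that the sample does not reveal. We have not found in the literature a nonconstant measure of kurtosis with an unbiased estimator.

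We show that one exists. With $X_{i:4}$ the order statistics of four observations,
$$
-E\left[\frac{X_{3:4}-X_{2:4}}{X_{4:4}-X_{1:4}}+\frac{X_{3:4}-X_{2:4}}{X_{3:4}-X_{1:4}}+\frac{X_{3:4}-X_{2:4}}{X_{4:4}-X_{2:4}}\right] \tag{1}
$$
satisfies Oja's criterion for kurtosis, although its first term alone does not. Up to centering and scaling, (1) belongs to a sequence of functionals that we call *chord moments*.

The chord moments are developed in Section 3, where we show that they identify the shapes of all continuous distributions with an explicit convex set. Section 4 treats their estimation and proves the lower bounds. Four observations are necessary for kurtosis, and a nonconstant invariant kernel must have a discontinuity, as the kernel in (1) does when three observations coincide. Robustness and efficiency are studied in Section 5. All proofs are in the Supplementary Material at the end of the paper.

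## 2. Mathematical preliminaries

Let $\mathcal C$ be the class of all continuous distribution functions. Let $\mathcal F\subset\mathcal C$ consist of those that are absolutely continuous and strictly increasing on $\{0<F<1\}$, and let $\mathcal F_s$ be the symmetric members of $\mathcal F$, with any point of symmetry. Throughout, $X_1,X_2,\dots$ is a random sample from $F$, and $Q_F$ is the left-continuous quantile function. The distribution of $aX_1+b$ is $F_{a,b}$, and it has the same *type* as $F$ when $a>0$.

The letter $Z$ denotes standard Gaussian variables, with distribution function $\Phi$ and density $\phi$. The probabilists' Hermite polynomials $H_r$ satisfy $H_r'=rH_{r-1}$ and $H_{r+1}(x)=xH_r(x)-H_r'(x)$.

### 2.1. L-moments and U-statistics

We write $\lambda_r$ for the classical L-moments. The HL-moments and their sample versions are
$$
\eta_r=\int_0^1Q_F(u)H_{r-1}(\Phi^{-1}(u))\,du,\qquad
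\hat\eta_{n,r}=\frac1n\sum_{i=1}^nE\{H_{r-1}(Z_{i:n})\}X_{i:n}.
$$
The ratios $\lambda_r^*=\lambda_r/\lambda_2$ and $\eta_r^*=\eta_r/\eta_2$ with $r=3,4$ are the L- and HL-skewness and kurtosis. The RL-skewness and RL-kurtosis are increasing affine functions of $\lambda_3^*$ and $\lambda_4^*$, and the same holds for their sample versions (An et al. 2019).

A Borel function $h:\mathbb R^m\to\mathbb R$ is a *kernel of degree $m$* for a functional $\theta$ on a class of distributions if $E_F|h(X_1,\dots,X_m)|<\infty$ and $E_Fh=\theta(F)$ throughout that class. Thus a kernel is an unbiased estimator from $m$ observations. We may take $h$ to be permutation invariant. Its average over all $m$-subsets of a sample of size $n$ is the U-statistic $\hat\theta_n$, whose influence function is
$$
\mathrm{IF}(x;F,\theta)=m\{E_Fh(x,X_2,\dots,X_m)-\theta(F)\}. \tag{2}
$$
For bounded kernels, $n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}\sum_i\mathrm{IF}(X_i;F,\theta)+o_P(1)$ (Hoeffding 1948). If $D=\sup h-\inf h$, then
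$$
P(|\hat\theta_n-\theta|\ge t)\le2\exp(-2\lfloor n/m\rfloor t^2/D^2) \tag{3}
$$
for $t>0$ (Hoeffding 1963).

### 2.2. Oja's criteria

For $F,G\in\mathcal F$, write $F\le_cG$ if $Q_G\circ F$ is convex on $\{0<F<1\}$. For $F,G\in\mathcal F_s$, write $F\le_sG$ if $Q_G\circ F$ is concave to the left of the point of symmetry of $F$ and convex to its right.

**Definition 2.1** (Oja 1981a).

a. A *measure of skewness* is a functional on $\mathcal F$ such that $\theta(F_{a,b})=\operatorname{sign}(a)\theta(F)$ for $a\neq0$, and $\theta(F)\le\theta(G)$ whenever $F\le_cG$.

b. A *measure of kurtosis* is a functional on $\mathcal F_s$ such that $\theta(F_{a,b})=\theta(F)$ for $a\ne0$, and $\theta(F)\le\theta(G)$ whenever $F\le_sG$. ∎

## 3. Gaussian Centered chord moments

Let $V$ be uniform on $(0,1)$ and independent of the sample, and let
$$
W=VX_1+(1-V)X_2
$$
be a uniform point on the chord between two observations. This variable was studied by Van Assche (1987). We use its rank $F(W)$. If $F$ has a finite mean, then
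$$
E\{|X_1-X_2|\,p(F(W))\}=2\int p(F(x))F(x)\{1-F(x)\}\,dx .
$$
The choices $p(t)=1$, $2t-1$ and $5t^2-5t+1$ give $2\lambda_2$, $2\lambda_3$ and $2\lambda_4$. Hence the L-moment ratios are moments of $F(W)$ when each chord is weighted by its length. This weight causes both their sensitivity to outliers and the need to divide by $\lambda_2$. We replace it by a weight that depends on ranks alone.

### 3.1. Chord skewness and kurtosis

A *design* is a pair of polynomials $(\omega,q)$ with the following properties. The weight $\omega$ is a probability density on $[0,1]^2$ with $\omega(u,v)=\omega(v,u)=\omega(1-u,1-v)$. The score $q$ is strictly increasing on $[0,1]$ with $q(1-t)=-q(t)$. Being a nonzero polynomial, $\omega$ is positive almost everywhere. The *basic design* is $\omega=1$, $q(t)=t-1/2$. Other designs are needed only for efficiency in Section 5.

**Definition 3.1.** The *chord law* of $F\in\mathcal C$ is the probability measure
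$$
\mu_F(A)=E\big[\omega(F(X_1),F(X_2))\,1\{F(W)\in A\}\big],\qquad A\subset(0,1).
$$
Let $\pi_0,\pi_1,\dots$ be the monic orthogonal polynomials for the law of $q(T)$, where $T\sim\mu_\Phi$. The *chord moments* are
$$
\kappa_r(F)=\int\pi_{r-2}(q(t))\,d\mu_F(t),\qquad r=3,4,\dots
$$
We call $\kappa_3$ the *chord skewness* and $\kappa_4$ the *chord kurtosis*. ∎

**Theorem 3.1.** For every design, $\kappa_r(F_{a,b})=\operatorname{sign}(a)^r\kappa_r(F)$ for $a\neq0$, and all chord moments vanish at the Gaussian distributions. Moreover, $\kappa_3$ is a measure of skewness and $\kappa_4$ is a measure of kurtosis. The inequalities in Definition 2.1 are strict unless $F$ and $G$ have the same type.

*Proof.* See Subsection S.1. ∎

### 3.2. Characterization of distributional shape

The L-moments determine a distribution with a finite mean (Hosking 1990). The chord moments determine shape with no condition on tails or densities. Their possible values can also be described exactly. Let $\mathcal M$ be the convex set of Borel probability measures $\mu$ on $(0,1)$ such that
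$$
\mu(I)>\int_I\!\int_I\omega(u,v)\,du\,dv\quad\text{for every nonempty open interval } I\subsetneq(0,1). \tag{4}
$$
For the basic design, (4) reads $\mu((u,v))>(v-u)^2$.

**Theorem 3.2.** Fix any design.

a. The map $F\mapsto\mu_F$ is a bijection from the types in $\mathcal C$ onto $\mathcal M$. In particular, $\kappa_3,\kappa_4,\dots$ determine $F\in\mathcal C$ up to location and scale.

b. Let $F_n,F\in\mathcal C$. Then $\kappa_r(F_n)\to\kappa_r(F)$ for all $r\ge3$ if and only if $(F_n)_{a_n,b_n}$ converges weakly to $F$ for some $a_n>0$ and $b_n\in\mathbb R$.

*Proof.* See Subsection S.2. ∎

Thus a continuous distribution is Gaussian exactly when all its chord moments vanish, and the attainable values of $(\kappa_3,\dots,\kappa_R)$ form a convex set for each $R$. Under the basic design the Cauchy distribution has a uniform chord law. Part (a) therefore contains, for continuous distributions, Van Assche's (1987) characterization of the Cauchy distribution by $W\overset d=X_1$.

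## 4. Estimation of the chord moments

### 4.1. Sample chord moments

**Theorem 4.1.** For every design, $\kappa_r$ has a bounded kernel $h_r$ on $\mathcal C$ of degree
$$
m_r=2+\deg\omega+(r-2)\deg q .
$$
Its U-statistic $\hat\kappa_{n,r}$ is unbiased for all $F\in\mathcal C$ and $n\ge m_r$. For all $F\in\mathcal C$, any finitely many of the variables $n^{1/2}(\hat\kappa_{n,r}-\kappa_r)$ converge jointly to a centered, possibly degenerate, Gaussian vector.

For the basic design $m_r=r$. With ordered arguments and $0/0=0$, we can take
$$
h_3=\frac{x_3-2x_2+x_1}{6(x_3-x_1)},\qquad
h_4=\frac16-c-\frac1{12}\left(\frac{x_3-x_2}{x_4-x_1}+\frac{x_3-x_2}{x_3-x_1}+\frac{x_3-x_2}{x_4-x_2}\right), \tag{5}
$$
where $c=\int(t-1/2)^2d\mu_\Phi(t)\approx0.065$.

*Proof.* See Subsection S.3. ∎

For the basic design, the U-statistic for $\int t^kd\mu_F$ equals
$$
\binom n2^{-1}\sum_{i<j}\ \sum_{l=i}^{j-1}\frac{\binom{l-1}{k}}{\binom{n-2}{k}}\,\frac{X_{(l+1):n}-X_{l:n}}{X_{j:n}-X_{i:n}} .
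$$
With cumulative sums, each basic sample chord moment can therefore be computed in $O(n^2)$ operations.

### 4.2. Limits of unbiased estimation

The kernel $h_4$ uses four observations and is discontinuous where three of them coincide. The next theorem shows that neither the degree nor the discontinuity can be avoided. We call $h$ *invariant* if it is unchanged by permutations and by applying any map $x\mapsto ax+b$, $a\ne0$, to all its arguments. The *diagonal* is the set where all arguments are equal.

**Theorem 4.2.**

a. A measure of kurtosis that has a kernel of degree at most $3$ on $\mathcal F_s$ is constant. No continuity, boundedness or invariance of the kernel is assumed.

b. Let $m\geq2$, and let $h$ be invariant, continuous and nonconstant on the complement of the diagonal in $\mathbb R^m$. Then there are $F\le_sG$ in $\mathcal F_s$ with $E_Fh>E_Gh$.

*Proof.* See Subsection S.4. ∎

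The measures compared by An et al. (2019) are the conventional, L-, RL- and HL-skewness and kurtosis, Bowley's quartile skewness, and Ruppert's ratio $\{Q_F(0.9)-Q_F(0.1)\}/\{Q_F(0.7)-Q_F(0.3)\}$. For these measures, bias cannot be removed by choosing a better estimator.

**Theorem 4.3.**

a. None of these measures has a kernel of any degree, even on the compactly supported members of $\mathcal F$ (for skewness) or $\mathcal F_s$ (for kurtosis).

b. Let $n\ge4$, and let $\hat\theta_n$ be the conventional sample kurtosis, the sample L- or RL-kurtosis, or $\hat\eta_{n,4}/\hat\eta_{n,2}$. Then there are $F\le_sG$ in $\mathcal F_s$ with $E_F\hat\theta_n>E_G\hat\theta_n$.

*Proof.* See Subsection S.5. ∎

So at every sample size, the bias of these estimators reverses the order of some pair of distributions, which may depend on $n$. Subtracting the Gaussian bias from $\hat\theta_n$ does not change this. The expectation of the sample chord kurtosis never reverses the order.

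## 5. Robustness and efficiency

Bounded kernels give robustness bounds that do not depend on the distribution. Let $D_r=\sup h_r-\inf h_r$. The kernels in (5) have $D_3=1/3$ and $D_4=1/4$, so $m_rD_r=1$ for both.

**Theorem 5.1.** For every design, $|\mathrm{IF}(x;F,\kappa_r)|\le m_rD_r$ for all $x\in\mathbb R$ and $F\in\mathcal C$.

Further, suppose we draw $n\ge m_r$ independent copies of a random vector with continuous marginals $F_1,\dots,F_N$. Suppose that at most $\epsilon n$ values of each variable are then changed arbitrarily, and let $\tilde\kappa^{(j)}_{n,r}$ be the estimate from the changed values of variable $j$. For $0<\alpha<1$, with probability at least $1-\alpha$,
$$
\max_{j\le N}\big|\tilde\kappa^{(j)}_{n,r}-\kappa_r(F_j)\big|\le D_r\sqrt{\frac{\log(2N/\alpha)}{2\lfloor n/m_r\rfloor}}+m_rD_r\,\epsilon .
$$

*Proof.* See Subsection S.3. ∎

On this event, the ranked list correctly orders every pair of variables whose chord moments differ by more than twice the bound. The bound tends to zero when $\log N=o(n)$ and $\epsilon\to0$, whatever the tails and the dependence between variables.

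It remains to ask what these properties cost at the Gaussian distributions. There the influence function of $\eta_r^*$ is $H_r/r$, and those of the conventional skewness and kurtosis are $H_3$ and $H_4$. We define the *Gaussian efficiency* of order $r$ of an estimator with influence function $\psi$ at $\Phi$ as the squared correlation of $\psi(Z)$ and $H_r(Z)$, or zero if $\psi=0$. This is its Pitman efficiency relative to the HL-moment ratio along local alternatives with score $H_r$.

Let $q_k$ be the Taylor polynomial of $\Phi^{-1}$ at $1/2$ of degree $2k-1$, and put
$$
\omega_k(u,v)=\frac{\{q_k(u)-q_k(v)\}^2}{2\sigma_k^2},\qquad\sigma_k^2=\int_0^1q_k(t)^2\,dt. \tag{6}
$$
This weight is suggested by the zero bias transformation of Goldstein and Reinert (1997). That transformation picks a uniform point on a chord weighted by its squared length, and it fixes the Gaussian distribution.

**Theorem 5.2.**

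a. Each $(\omega_k,q_k)$ is a design. For every $r\ge3$, its chord moments $\kappa_r^{(k)}$ satisfy
$$
\mathrm{IF}(\cdot\,;\Phi,\kappa_r^{(k)})\longrightarrow\frac{r-2}{r(r-1)}H_r\quad\text{in }L^2(\Phi)\text{ as }k\to\infty .
$$
Hence their Gaussian efficiencies tend to one.

b. The U-statistic of any kernel that is integrable under all $F\in\mathcal F_s$ has Gaussian efficiency less than one, for every $r\geq3$.

*Proof.* See Subsection S.6. ∎

Among U-statistics that are unbiased for a measure of skewness or kurtosis, the supremum of the Gaussian efficiency is therefore exactly one, and it is not attained. The price of approaching it is that the degree $m_r$ and the bound $m_rD_r$ tend to infinity with $k$.

## Supplementary Material

### S.1. Proof of Theorem 3.1

A map $x\mapsto ax+b$ leaves the ranks $F(X_1),F(X_2),F(W)$ unchanged if $a>0$, and replaces each rank $u$ by $1-u$ if $a<0$. So $\mu_\Phi$ is symmetric about $1/2$ and $\pi_k$ has the parity of $k$. The invariance follows. Orthogonality to $\pi_0$ gives $\kappa_r(\Phi)=0$. Also, $\kappa_3(F)=\int q\,d\mu_F$, and $\kappa_4(F)=\int q^2d\mu_F$ minus a constant.

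Suppose $F\le_cG$, or $F\le_sG$ with both distributions centered at zero. Let $p=q$ in the first case and $p=q^2$ in the second. The map $g=Q_G\circ F$ is strictly increasing and locally absolutely continuous on $\{0<F<1\}$, and $G\circ g=F$ there. Use $g(X_1),g(X_2)$ as the sample from $G$, so that the two chords have the same weight.

Condition on $X_1,X_2$. If $W'$ is uniform between $g(X_1)$ and $g(X_2)$, then $g^{-1}(W')$ has density proportional to $g'$ between $X_1$ and $X_2$. Since $G(W')=F(g^{-1}(W'))$, we have conditionally
$$
Ep(G(W'))-Ep(F(W))=\frac{E\big[\{p(F(W))-p(F(W^*))\}\{g'(W)-g'(W^*)\}\big]}{2Eg'(W)}, \tag{7}
$$
where $W^*$ is a conditionally independent copy of $W$.

In the first case $p\circ F$ and $g'$ are both nondecreasing functions of $x$. In the second case $g$ is odd, and both are nondecreasing functions of $|x|$. So the product in (7) is nonnegative on every chord. Integrating against the weight gives $\int p\,d\mu_F\le\int p\,d\mu_G$.

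The first factor in the product is almost surely nonzero. Equality therefore forces $g'$ to be almost everywhere constant on almost every chord, so that $g$ is affine. ∎

### S.2. Proof of Theorem 3.2

For $F\in\mathcal C$ and $A\subset(0,1)$, let $\nu_F(A)$ be the Lebesgue measure of $\{x:F(x)\in A\}$. Then $\nu_F([u,v))=Q_F(v)-Q_F(u)$. This measure is finite on compact subsets of $(0,1)$ and positive on nonempty open intervals. Two distributions have the same type exactly when their measures are proportional.

Write $X_i=Q_F(U_i)$ with $U_i$ uniform. Given $\{U_1,U_2\}=\{u,v\}$ with $u<v$, the law of $F(W)$ is $\nu_F$ restricted to $[u,v)$ and normalized. Almost surely $u$ is not an atom of $\nu_F$. So, if $J$ is the random open interval whose endpoints have joint density $\omega$,
$$
\mu_F(A)=E\,\frac{\nu_F(A\cap J)}{\nu_F(J)} . \tag{8}
$$
The right side of (4) is $P(J\subset I)$. Every compact subset of $(0,1)$ lies in $J$ with positive probability, so $\mu_F$ and $\nu_F$ have the same null sets.

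The functions $\pi_k\circ q$ span a dense subspace of $C[0,1]$. Hence the chord moments determine the chord law, and convergence of all chord moments is equivalent to weak convergence of the chord laws.

*Step 1: $\mu_F\in\mathcal M$.* Take $A=I$ in (8). The ratio is one if $J\subset I$. It is positive if $J$ contains an endpoint of $I$, which is a disjoint event of positive probability.

*Step 2: uniqueness.* Suppose $\mu_F=\mu_G$. Then $d\nu_G=\rho\,d\nu_F$ with $0<\rho<\infty$. If $\rho$ is not almost everywhere constant, choose $y>0$ such that both $A=\{\rho>y\}$ and its complement have positive $\nu_F$-measure. For every $J$,
$$
\nu_G(A\cap J)\ge y\,\nu_F(A\cap J),\qquad\nu_G(J\setminus A)\le y\,\nu_F(J\setminus A),
$$
and the first inequality is strict when $\nu_F(A\cap J)>0$. So the ratio in (8) is at least as large for $G$ as for $F$. It is strictly larger when both $A\cap J$ and $J\setminus A$ have positive measure, which happens with positive probability. Thus $\mu_G(A)>\mu_F(A)$, a contradiction.

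*Step 3: continuity.* Suppose $F_n\Rightarrow F$, with all these distributions in $\mathcal C$. Then $F_n\to F$ uniformly and $Q_{F_n}(U_i)\to Q_F(U_i)$ almost surely. Constructing every $W_n$ from the same $U_1,U_2,V$ gives $F_n(W_n)\to F(W)$ almost surely, with the common weight $\omega(U_1,U_2)$. Hence $\mu_{F_n}\Rightarrow\mu_F$.

*Step 4: compactness.* Suppose $F_n\in\mathcal C$ and $\mu_{F_n}\Rightarrow\mu\in\mathcal M$. We show that, after changes of location and scale, a subsequence of $F_n$ converges weakly to some $G\in\mathcal C$. Step 3 then gives $\mu_G=\mu$.

Write $\nu_n,Q_n$ for $\nu_{F_n},Q_{F_n}$. We claim that
$$
\liminf_n\nu_n(I)/\nu_n(K)>0 \tag{9}
$$
for all nonempty open intervals $I\subset K$ with $\overline K\subset(0,1)$.

If not, pass to a subsequence along which the ratio tends to zero. Fix $u_0\in I$ and put $R_n=\{Q_n-Q_n(u_0)\}/\nu_n(K)$. By Helly's theorem, a further subsequence converges pointwise to a nondecreasing $R:(0,1)\to[-\infty,\infty]$. The function $R$ vanishes on $I$. It does not vanish everywhere, because $R_n(v)-R_n(u)\ge1$ when $K\subset[u,v)$. So the interior $I_0$ of $\{R=0\}$ is a nonempty open interval different from $(0,1)$.

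Let $I_1$ be an open interval with $\overline{I_1}\subset I_0$. Then $\nu_n(I_1)/\nu_n(K)\to0$. If $J$ meets $I_1$ and $J\not\subset I_0$, then $J$ contains a point where $R=0$ and a point where $R\ne0$, so $\liminf\nu_n(J)/\nu_n(K)>0$. Hence $\nu_n(I_1\cap J)/\nu_n(J)\to0$ on the whole event $J\not\subset I_0$. By the portmanteau theorem, (8) and bounded convergence,
$$
\mu(I_1)\le\liminf_n\mu_{F_n}(I_1)\le P(J\subset I_0).
$$
Letting $I_1$ increase to $I_0$ contradicts (4). This proves (9).

Now normalize so that $Q_n(1/4)=0$ and $Q_n(3/4)=1$. By (9), for each $u<v$ the difference $Q_n(v)-Q_n(u)$ is bounded away from zero and infinity. Helly's theorem gives a subsequence converging pointwise to a finite, strictly increasing function $Q$. The law $G$ of $Q(U_1)$ is continuous and is the required limit.

*Step 5: existence.* We first solve a finite problem by the convex minimization familiar from selection bias models (Gill, Vardi and Wellner 1988). Fix $\mu\in\mathcal M$ and partition $(0,1)$ into intervals $C_1,\dots,C_\ell$ of length $1/\ell$. For $t\in\mathbb R^\ell$, let $F_t$ have a continuous quantile function with slope $e^{t_i}$ on $C_i$. With $|\cdot|$ denoting length, define
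$$
\Lambda(t)=E\log\sum_ie^{t_i}\frac{|C_i\cap J|}{|J|}-\sum_it_i\,\mu(C_i).
$$
The logarithm lies between $\min t_i$ and $\max t_i$. The function $\Lambda$ is convex, is unchanged by adding a constant to all $t_i$, and by (8) satisfies
$$
\partial\Lambda/\partial t_i=\mu_{F_t}(C_i)-\mu(C_i).
$$

Let $t$ be nonconstant and put $S_y=\bigcup_{i:t_i>y}C_i$. Bounded convergence gives
$$
\lim_{s\to\infty}\frac{\Lambda(st)}s=E\max_{i:|C_i\cap J|>0}t_i-\sum_it_i\mu(C_i)=\int_{\min t_i}^{\max t_i}\big\{P(|J\cap S_y|>0)-\mu(S_y)\big\}\,dy .
$$
For $y$ strictly between the limits of integration, let $I_j$ be the interiors of the components of $(0,1)\setminus S_y$. By (4),
$$
P(|J\cap S_y|=0)=\sum_jP(J\subset I_j)<\sum_j\mu(I_j)\le1-\mu(S_y).
$$
So the integrand is positive, and $\Lambda$ tends to infinity along every ray from the origin in the hyperplane $\sum t_i=0$. A finite convex function with this property has bounded sublevel sets there. Hence $\Lambda$ has a global minimizer $t$, at which $\mu_{F_t}(C_i)=\mu(C_i)$ for all $i$.

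As $\ell\to\infty$, these chord laws converge weakly to $\mu$. Step 4 gives $G\in\mathcal C$ with $\mu_G=\mu$. Together with Steps 1 and 2, this proves (a).

*Step 6: part (b).* One direction follows from Step 3 and invariance. Conversely, suppose $\mu_{F_n}\Rightarrow\mu_F$, and put
$$
d_n=\inf_{a>0,\,b}\ \sup_x|(F_n)_{a,b}(x)-F(x)|.
$$
By Steps 1, 4 and 2, every subsequence has a further subsequence that converges, after normalization, to a distribution of the type of $F$. Along it $d_n\to0$. Hence $d_n\to0$ along the whole sequence. ∎

### S.3. Proofs of Theorems 4.1 and 5.1

Expand $\omega(F(X_1),F(X_2))\,\pi_{r-2}(q(F(W)))$ into monomials. Each has at most $m_r-2$ factors $F(y)$ with $y\in\{X_1,X_2,W\}$. Replace these by indicators $1\{X_j\le y\}$, using a different $j\in\{3,\dots,m_r\}$ for each factor of a monomial. This preserves the expectation. Integrating out $V$ and averaging over permutations gives a bounded kernel. Unbiasedness and the limit theorem follow from Subsection 2.1.

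For the basic design, $\kappa_3=P(X_3\le W)-1/2$. Given the order statistics $x_1<x_2<x_3$, the three choices of $X_3$ give conditional probabilities $1$, $(x_3-x_2)/(x_3-x_1)$ and $0$. Averaging yields $h_3$. Next,
$$
E\{F(W)-1/2\}^2=\tfrac14-\tfrac12P(W\text{ lies between }X_3\text{ and }X_4).
$$
Given $x_1<\dots<x_4$, there are six choices of $\{X_1,X_2\}$. The conditional probability is $0$ for $\{x_1,x_2\}$ and $\{x_3,x_4\}$, and $1$ for $\{x_2,x_3\}$. The other three choices give the three ratios in (5). This proves Theorem 4.1.

The bound on the influence function follows from (2). Each observation belongs to a fraction $m_r/n$ of the $m_r$-subsets, so changing at most $\epsilon n$ observations moves the U-statistic by at most $m_rD_r\epsilon$. Applying (3) to the unchanged data and taking a union bound over the variables proves Theorem 5.1. ∎

### S.4. Proof of Theorem 4.2

**Lemma S.1.** If $h:\mathbb R^m\to\mathbb R$ is integrable under every $F\in\mathcal F_s$, then $h$ is essentially bounded.

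*Proof.* Integrability under $\Phi$ makes $h$ locally integrable. If $h$ is not essentially bounded, Lebesgue's differentiation theorem gives boxes $I_{j1}\times\dots\times I_{jm}$, $j\ge1$, on which the mean of $|h|$ is at least $2^{jm}$. Let $f$ be the mixture of the uniform densities on the $I_{ji}$ with weights $2^{-j}/m$. The density $\{f(x)+f(-x)+\phi(x)\}/3$ defines some $F\in\mathcal F_s$, and
$$
E_F|h|\ge\sum_j\{2^{-j}/(3m)\}^m\,2^{jm}=\infty .
$$
This is a contradiction. ∎

*Step 1: reduction to bounded invariant kernels.* In (b), invariance and compactness show that $h$ is bounded off the diagonal. Suppose that the conclusion of (b) fails, so that $\theta(F)=E_Fh$ is a measure of kurtosis.

In (a), take $m=3$. By Lemma S.1, $h\in L^\infty(\mathbb R^3)$. The kernels for $\theta$ of norm at most $\|h\|_\infty$ form a nonempty, convex, weak* compact set. Each map $x\mapsto ax+b$ with $a\neq0$ acts on this set linearly and weak* continuously.

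The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Apply it first to the translations. Then apply it to the dilations, including negative ones, acting on the set of translation invariant kernels. We obtain a kernel that each affine map leaves unchanged almost everywhere.

Use the coordinates $x_1$, $x_2-x_1$ and $(x_3-x_1)/(x_2-x_1)$. The affine maps act transitively on the first two and fix the third. By Fubini's theorem, the kernel equals almost everywhere a bounded Borel function of the third coordinate. After averaging over permutations, we may therefore assume that $h$ is invariant on triples of distinct points. For $x_1<x_2<x_3$ it then has the form
$$
h=\chi\big(\log(x_2-x_1)-\log(x_3-x_2)\big) \tag{10}
$$
with $\chi$ bounded and Borel.

In both cases, $\theta(G)=E_Gh$ is now defined for all absolutely continuous $G$, symmetric or not. It is continuous in total variation and invariant under affine maps, including reflections.

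*Step 2: $\theta$ must preserve the skewness order.* Let $\mathcal G$ be the class of distributions on $[0,1]$ with a density that is continuously differentiable and positive on $[0,1]$. Suppose $G_1\le_cG_2$ in $\mathcal G$. We show that $\theta(G_1)\le\theta(G_2)$.

Put $g=Q_{G_2}\circ G_1$, and let $Y\sim G_1$ and $Y'=g(Y)/g'(0)$. Let $S$ be an independent random sign. For $L\geq1$, let $F_{1,L}$ and $F_{2,L}$ be the laws of $S(L+Y)$ and $S(L+Y')$.

Consider the odd map that is the identity on $[0,L]$ and equals $L+g(x-L)/g'(0)$ on $[L,L+1]$. It is increasing, is convex on $[0,L+1]$, carries $F_{1,L}$ to $F_{2,L}$, and fixes the uniform distribution $\mathcal U(-L,L)$. So for $0<\delta<1$,
$$
(1-\delta)F_{1,L}+\delta\,\mathcal U(-L,L)\ \le_s\ (1-\delta)F_{2,L}+\delta\,\mathcal U(-L,L),
$$
and both sides belong to $\mathcal F_s$. Letting $\delta\to0$ gives $\theta(F_{1,L})\le\theta(F_{2,L})$. Conditioning on the $m$ signs and using invariance,
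$$
0\le2^{1-m}\{\theta(G_2)-\theta(G_1)\}+\Delta(L), \tag{11}
$$
where $\Delta(L)$ is the contribution to $\theta(F_{2,L})-\theta(F_{1,L})$ from samples in which both signs occur.

In (b), divide such a sample by $L$. Under either distribution it converges to its vector of signs, which lies off the diagonal. So $\Delta(L)\to0$ by continuity and bounded convergence.

In (a), such a sample from $F_{1,L}$ is, up to reflection and permutation, $(-L-Y_3,\,L+Y_1,\,L+Y_2)$. Put $L=e^s$. By (10) the kernel equals $\chi(y(s))$, where
$$
y(s)=\log\{2e^s+Y_3+\min(Y_1,Y_2)\}-\log|Y_1-Y_2| .
$$
For almost every $(Y_1,Y_2,Y_3)$, the function $y(s)-s$ is bounded and $1-y'(s)$ is integrable on $[0,\infty)$. A change of variables shows that $\int_0^T\chi(y(s))\,ds-\int_0^T\chi(s)\,ds$ is bounded in $T$. The same holds with $Y'$ in place of $Y$. Dividing by $T$ and using bounded convergence gives $T^{-1}\int_0^T\Delta(e^s)\,ds\to0$.

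In either case (11) yields $\theta(G_1)\le\theta(G_2)$.

*Step 3: reflection.* Let $\check G_i$ be the image of $G_i$ under $x\mapsto1-x$. The map $x\mapsto1-g^{-1}(1-x)$ is convex, so $\check G_2\le_c\check G_1$. Step 2 and reflection invariance give $\theta(G_2)\le\theta(G_1)$. Thus $\theta(G_1)=\theta(G_2)$ whenever $G_1\le_cG_2$ in $\mathcal G$.

Any two members of $\mathcal G$ have a common upper bound in $\mathcal G$ for $\le_c$. Indeed, take the quantile function with derivative proportional to $e^{Mu}$, where $M$ exceeds $(\log Q')'$ for both members. So $\theta$ is constant on $\mathcal G$. The affine images of $\mathcal G$ are dense in total variation among the absolutely continuous distributions, so $\theta$ is constant on all of them. This proves (a).

In (b), recall that a permutation invariant function with zero expectation under every absolutely continuous distribution vanishes almost everywhere (Fraser 1954). So $h$ is constant almost everywhere, and by continuity everywhere off the diagonal. This is a contradiction. ∎

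### S.5. Proof of Theorem 4.3

For (a) we use the fact that a functional with a kernel is polynomial along mixtures, as in Bickel and Lehmann (1969). Suppose that one of the measures, $\theta$, has a kernel of degree $m$. Take compactly supported $F,G$ in its domain, centered at zero in the case of kurtosis. For large $L$,
$$
P_L(\epsilon)=\theta\big((1-\epsilon)F+\epsilon\,\mathcal U(-L,L)\big)-\theta\big((1-\epsilon)G+\epsilon\,\mathcal U(-L,L)\big)
$$
is a polynomial of degree at most $m$ on $[0,1]$.

Fix $\epsilon>3/5$. After division by $L$, both mixtures converge to $(1-\epsilon)\delta_0+\epsilon\,\mathcal U(-1,1)$, and their quantile functions converge boundedly at every point. So the numerators and denominators defining $\theta$ have the same limits for both mixtures, and the limiting denominator is positive. Hence $P_L\to0$ on $(3/5,1]$. By Lagrange interpolation $P_L(0)\to0$, that is, $\theta(F)=\theta(G)$. None of the listed measures is constant on these classes, so we have a contradiction.

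For (b), each statistic is invariant and continuous off the diagonal, where its denominator is positive. By Theorem 4.2(b), it suffices to check that none is constant.

On a sample with $j$ ones and $n-j$ zeros, the conventional excess kurtosis is $n^2/\{j(n-j)\}-6$. This differs for $j=1$ and $j=2$ when $n\geq4$. If the sample L-kurtosis were constant, unbiasedness of the sample L-moments would make $\lambda_4^*$ constant. This also covers the RL-kurtosis.

Finally, suppose $\hat\eta_{n,4}=\beta\hat\eta_{n,2}$ identically. Then $E(H_3-\beta H_1)(Z_{i:n})=0$ for all $i$. The densities of the $Z_{i:n}$ span the functions $P(\Phi)\phi$ with $P$ a polynomial of degree at most $n-1$. We can choose $P$ of degree at most $3$ such that $P(\Phi)$ has the sign of $H_3-\beta H_1$ almost everywhere. Then $\int(H_3-\beta H_1)P(\Phi)\phi>0$, a contradiction. ∎

### S.6. Proof of Theorem 5.2

*Step 1: the designs.* The function $\zeta=\Phi^{-1}$ satisfies $\zeta''=\zeta(\zeta')^2$. By induction, all its derivatives are nonnegative on $[1/2,1)$. By Bernstein's theorem on absolutely monotone functions, it is the sum of its Taylor series there. Antisymmetry gives
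$$
\zeta(t)=\sum_{j\ge0}c_j(t-1/2)^{2j+1}\quad\text{on }(0,1),\qquad c_0>0,\ c_j\ge0 .
$$
Hence $0<q_k'\uparrow\zeta'$, and (6) defines a design. The functions $\tau_k=q_k\circ\Phi$ are odd and satisfy $0<\tau_k'\uparrow1$. Consequently $|\tau_k(x)-\tau_k(y)|\le|x-y|$, $\tau_k(x)\to x$ and $\sigma_k^2\uparrow1$.

*Step 2: the influence function.* Fix a design and put $p=\pi_{r-2}\circ q$ and $a=p\circ\Phi$. Define
$$
B(x,y)=\omega(\Phi(x),\Phi(y)),\qquad\bar a(x,y)=\int_0^1a(vx+(1-v)y)\,dv .
$$
Under $\Phi$, the density of $W$ weighted by $B(X_1,X_2)$ is
$$
w(z)=2\iint_{x<z<y}\frac{B(x,y)}{y-x}\phi(x)\phi(y)\,dx\,dy .
$$
Up to a constant, the influence function $\psi$ at $\Phi$ is the sum over $i$ of the conditional expectations, given $X_i=z$, of the unsymmetrized kernel of Subsection S.3. The two endpoints, the indicators attached to the endpoints, and the indicators attached to $W$ contribute the three terms of
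$$
\psi(z)=\text{const}+2E\{B(z,Z)\bar a(z,Z)\}+2\int_z^\infty\! E\{\partial_1B(x,Z)\,\bar a(x,Z)\}\,dx+\int_z^\infty\! p'(\Phi(x))w(x)\,dx .
$$
The functions $B$ and $a$ are bounded with bounded derivatives, so we may differentiate. The terms containing $\partial_1B$ cancel, and almost everywhere
$$
\psi'(z)=2E\{B(z,Z)\,\partial_1\bar a(z,Z)\}-a'(z)\,\frac{w(z)}{\phi(z)} . \tag{12}
$$

*Step 3: the limit.* For the designs (6), we have $B_k(x,y)\to(x-y)^2/2$ and $B_k(x,y)\le(x-y)^2/(2\sigma_1^2)$. Since
$$
\iint_{x<z<y}(y-x)\phi(x)\phi(y)\,dx\,dy=\Phi(z)\phi(z)+\{1-\Phi(z)\}\phi(z)=\phi(z),
$$
it follows that $w_k\to\phi$ pointwise and $w_k\le\phi/\sigma_1^2$.

The moments $\int\tau_k^jw_k$ that define the orthogonal polynomials therefore converge to $EZ^j$. The Gaussian Hankel determinants are positive, so the coefficients of $\pi_{r-2}$ converge to those of $H_{r-2}$. Hence $a_k'\to H_{r-2}'$ pointwise and $|a_k'(z)|\le C(1+|z|)^{r-3}$, with $C$ independent of $k$.

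By dominated convergence, the right side of (12) converges to its value at $B=(x-y)^2/2$ and $a=H_{r-2}$. It is bounded in absolute value by $C'(1+|z|)^{r-1}$ uniformly in $k$. To evaluate the limit, use
$$
(y-z)^2\partial_1\bar a(z,y)=\int_z^ya(x)\,dx-(y-z)a(z).
$$
Since $EH_{r-1}(Z)=0$, the limit equals
$$
-\frac{H_{r-1}(z)}{r-1}+zH_{r-2}(z)-H_{r-2}'(z)=\frac{r-2}{r-1}H_{r-1}(z).
$$
Integrating and using the polynomial bound, we find that $\psi_k-\psi_k(0)$ converges in $L^2(\Phi)$ to $\frac{r-2}{r(r-1)}\{H_r-H_r(0)\}$. Subtracting means proves (a).

For (b), Lemma S.1 and (2) show that the influence function is essentially bounded. It is therefore not a nonzero multiple of $H_r$, and the Cauchy–Schwarz inequality gives an efficiency below one. ∎
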